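\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\conv}{\mathrm{conv}}
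\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\vavg}{v_{\mathrm{avg}}}

\title{Minimax Online Contextual Decision-Making in Every Geometry\\ with a Bagged Re-Solving Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online contextual decision-making with i.i.d.\ arrivals and a concave-convex payoff, a model that includes concave utilities and convex resource constraints measured in any norm. We determine its minimax regret up to absolute constants. Among methods that select mixtures from a given policy class, the answer is a sum of two ordinary Rademacher complexities of linear classes, one for the policies and one for the dual variables. If outcomes are seen before acting, only the second term remains, even when all policies are allowed. The optimal method re-solves the empirical problem on random thirds of the data. It needs no regularizer, no well-specified model and no uniform convergence of the payoff, and its guarantee also holds with high probability. As a consequence, in every geometry the statistical rate of stochastic convex optimization, and of stochastic saddle-point problems, equals that of the corresponding linear problem. This closes the gap between the Rademacher lower bound and the martingale upper bound of mirror descent. Finally, we exhibit norms for which our average regret is $\mathcal{O}(T^{-1/2})$, while every deterministic price-based method, including dual mirror descent with any regularizer, violates the constraints by a constant.
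\end{abstract}

\section{Introduction}\label{sec:intro}

Advertising platforms, airlines and fulfillment networks make long sequences of decisions that are coupled through shared resources. Each request comes with features, from which its reward and its resource usage can be predicted. Performance is judged at the end of the horizon, by the total reward and by how well the aggregate usage meets the operator's requirements. These requirements can be very numerous. There may be one for every interval of delivery times, or one for every segment of a population.

The predict-then-optimize approach of \citet{EG} trains the predictor for the decisions that it induces. \citet{LG} carry this approach to the online setting with a concave utility, a convex feasible set of consumptions and a generic norm. They combine it with the dual mirror descent method of \citet{AD}. Their regret bound has two terms. The first depends on the range of a strongly convex regularizer on the dual variables. The second assumes that the learned model approaches the ground truth uniformly over all dual variables. This leaves open what the regret really is for a given norm and a given model class, and whether either requirement is intrinsic to the problem.

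The same question arises with no contexts and no resources, where the task is stochastic convex optimization. An empirical minimizer can fail there even on a Euclidean ball \citep{SSSS,Feldman}, and the general remedy is mirror descent or strongly convex regularization. The rate of that remedy is governed by a martingale complexity, which is essentially the right quantity against an adversary \citep{SST}. For i.i.d.\ data, the general lower bound is only the Rademacher complexity of the linear class. The two agree, up to lower-order factors, in classical families of spaces \citep{Sridharan}, but in general their ratio is unbounded. To our knowledge, it was not known which of them, if either, is the statistical rate.

We answer both questions. The minimax regret is, up to absolute constants, the sum of the Rademacher complexities of the two linearized classes (Theorems~\ref{thm:online} and~\ref{thm:lower}). The method is \emph{bagged re-solving}: draw a random third of the data, solve the empirical problem on it with arbitrary tie-breaking, and average over the draw. In the resource-constrained model one draw per period suffices, and we obtain guarantees for hard and soft constraints (Corollaries~\ref{cor:hard} and~\ref{cor:soft}). For stochastic convex optimization, we locate the minimax excess risk within a factor of $80$, for every domain and every symmetric convex set of gradients (Corollary~\ref{cor:sco}). A sharper analysis of dual mirror descent could not give these results, because the algorithm itself fails in some geometries (Theorem~\ref{thm:price}).

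Primal-dual methods for resource constraints have been developed under full information \citep{AD,BLM} and under bandit feedback \citep{SZSF,SS}. With a fixed number of resources and regular distributions, re-solving and simulation achieve regret below $\sqrt T$ \citep{BKK,CW,Zhang}. We instead study the worst case over distributions in an arbitrary geometry. Giving the current request its share of an offline solution is an idea of \citet{KRTV}. For stochastic convex optimization in a general norm on $\bbR^d$, \citet{CLY} show that empirical minimization needs at most the linear sample complexity plus $\tilde{\mathcal O}(d/\epsilon)$ samples, and a term linear in $d$ is unavoidable for that method \citep{Feldman}. Bagging removes this term.

Bagging is due to \citet{Breiman}. It is optimal for realizable classification \citep{Larsen}, and it learns VC classes under test-time attacks with linear sample complexity \citep{Montasser}. \citet{SBW1,SBW2} prove that it stabilizes any bounded algorithm, by writing the influence of a sample as a covariance with its inclusion indicator. These last three works are the closest precedents for the policy side of our proof, and Lemma~\ref{lem:primal} uses the same covariance identity. The further ingredients here are a matching argument for the dual player, who chooses after seeing all the data, and a nesting of subsamples that yields sub-Gaussian tails.

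\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $d_\calV$ is the distance to a set $\calV$ in that norm. A function of several samples is \emph{symmetric} if it does not depend on their order. Sample spaces are standard Borel, and all policies, solvers and gradient selections are assumed measurable. The symbol $\mathcal O$ hides absolute constants only. In particular, it never hides a dimension.

\section{Online contextual concave-convex optimization and preliminaries}\label{sec:model}

Let $\calS\subset\bbR^d$ and $\Theta\subset\bbR^q$ be compact convex sets of decisions and of dual variables. Requests $\xi_1,\xi_2,\dots$ are drawn independently from an unknown distribution $\bbP$, and each request $\xi$ has a context $x=x(\xi)$. In period $t$ the decision-maker sees $x_t$, chooses $w_t\in\calS$, and then sees $\xi_t$. For a known payoff function $g$, the goal is to maximize
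\[
\min_{\theta\in\Theta}\ \sum_{t=1}^T g(w_t,\theta;\xi_t).
\]

\begin{assumption}\label{ass:main}
The function $g(w,\theta;\xi)$ is continuous in $(w,\theta)$, concave in $w$ and convex in $\theta$. At every point it has a supergradient in $w$ that lies in $\calC\subseteq\bbR^d$ and a subgradient in $\theta$ that lies in $\calG\subseteq\bbR^q$. The sets $\calC$ and $\calG$ are convex and symmetric about the origin. For some $\beta<\infty$, we have $|g|\le\beta$ and $|v^\top(\theta-\theta')|\le\beta$ for all $v\in\calG$ and $\theta,\theta'\in\Theta$.
\end{assumption}

This assumption is in force throughout.

\begin{example}[Resource constraints]\label{ex:resource}
In the model of \citet{LG}, a request is $\xi=(x,r,V)$. The decision $w$ earns $r^\top w$ and consumes $V^\top w\in\bbR^m$. Let $\ravg$ and $\vavg$ be the averages of these quantities over the horizon. The penalized objective is
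\[
\ravg+\Phi(\vavg),\qquad \Phi:=u-\zeta\, d_\calV .
\]
Here $u$ is concave and $L$-Lipschitz with $u(0)=0$, the set $\calV$ is closed and convex, and $\zeta>0$. Suppose that $|r^\top w|\le D_r$, and that $V^\top w$ always lies in a symmetric convex set $\calZ$ with $D_v:=\sup_{z\in\calZ}\|z\|<\infty$. Put $\Lambda:=L+\zeta$ and
\[
\Theta:=\bigl\{(p,s):\ \|p\|_*\le\Lambda,\ \ s\le2\Lambda D_v,\ \ \Phi(z)-\Phi(0)\le s-p^\top z\ \text{ for all }z\in\calZ\bigr\}.
\]
This set is compact, since $z=0$ forces $s\ge0$. It contains a supporting hyperplane of $\Phi-\Phi(0)$ at every point of $\calZ$. Hence the payoff $g=(r-Vp)^\top w+s$ reproduces $T$ times the penalized objective, up to the constant $T\Phi(0)$. We may take $\beta=D_r+4\Lambda D_v$.
\end{example}

\begin{example}[Stochastic convex optimization]
If $\Theta$ is a single point and there is no context, then $-g$ is an arbitrary convex loss on $\calS$ with subgradients in $\calC$.
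\end{example}

\paragraph{Benchmark.}
A policy $\pi$ maps contexts to $\calS$. We treat two cases.
\begin{itemize}
\item In the \emph{hidden case}, the context may reveal only part of the request. We are given an arbitrary policy class $\Pi$, and the admissible policies are those in $\conv(\Pi)$.
\item In the \emph{visible case}, $x(\xi)=\xi$ and every policy is admissible. This includes the online stochastic convex programming problem of \citet{AD} with i.i.d.\ input.
\end{itemize}

\begin{definition}
Let $G(\pi,\theta):=\bbE_{\xi\sim\bbP}\,g(\pi(x),\theta;\xi)$ and $\val(\pi):=\min_{\theta\in\Theta}G(\pi,\theta)$. Let $\OPT$ be the supremum of $\val(\pi)$ over admissible policies. The regret after $t$ periods is
\[
\Reg_t:=t\cdot\OPT-\min_{\theta\in\Theta}\sum_{s=1}^t g(w_s,\theta;\xi_s).
\]
\end{definition}

\paragraph{Complexity measures.}
The bounds involve two Rademacher complexities, both assumed finite:
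\[
R_n(\Theta):=\sup_{v_i\in\calG}\ \bbE\max_{\theta\in\Theta}\sum_{i=1}^n\varepsilon_i\,v_i^\top\theta,
\qquad
R_n(\Pi):=\sup_{x_i,\ c_i\in\calC}\ \bbE\sup_{\pi\in\Pi}\sum_{i=1}^n\varepsilon_i\,c_i^\top\pi(x_i).
\]
The second is unchanged if $\Pi$ is replaced by its convex hull. In the visible case we set $R_n(\Pi):=0$. In both cases,
\[
\rho_n:=R_n(\Pi)+R_n(\Theta).
\]
The gradients here are fixed before the signs are drawn. The complexity that governs online learning instead lets $v_i$ depend on $\varepsilon_1,\dots,\varepsilon_{i-1}$. Moreover, neither quantity involves the nonlinear function $g$ or a joint supremum over $(\pi,\theta)$.

\section{An online algorithm using subsampling and re-solving}\label{sec:alg}

We first show how to turn a data set into a policy. We then specify when the policy is refreshed.

\subsection{Policy updating by bagging}

A \emph{bag} is a multiset $U$ of $k$ requests. Its empirical objective is
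\[
\val_U(\pi):=\min_{\theta\in\Theta}\ \frac1k\sum_{\xi\in U}g(\pi(x),\theta;\xi).
\]
Let $\pi_U$ be an admissible policy that maximizes $\val_U$. Ties may be broken in any way that depends only on $U$. If the maximization is accurate only to within $\eta$, the proofs below simply add $\eta$ to the per-period bounds.

\begin{definition}
Given data $D=(\xi_1,\dots,\xi_n)$, the \emph{bagged policy} with bag size $k$ is
\[
\bar\pi_D(x):=
\begin{cases}
\bbE_U\,\pi_U(x), & U\text{ a uniformly random $k$-subset of $D$ (hidden case)},\\[2pt]
\bbE_U\,\pi_{U\cup\{x\}}(x), & U\text{ a uniformly random $(k-1)$-subset of $D$ (visible case)}.
\end{cases}
\]
Subsets are taken by index, so repeated requests count with multiplicity.
\end{definition}

The bagged policy is admissible. The individual policies $\pi_U$ may overfit badly, but their average does not.

\begin{theorem}\label{thm:batch}
Let $k\ge1$, $n\ge3k$ and $D\sim\bbP^n$. Then
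\[
\bbE\bigl[\OPT-\val(\bar\pi_D)\bigr]\le\frac{2R_k(\Pi)+8R_k(\Theta)}{k}.
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\OPT-\val(\bar\pi_D)\le\frac{2R_k(\Pi)+8R_k(\Theta)}{k}+6\beta\sqrt{\frac{\log(1/\delta)}{k}}.
\]
\end{theorem}

\subsection{Scheduling the updates}

Algorithm~\ref{alg:main} freezes its data during epochs of doubling length. The outcomes within an epoch are then conditionally i.i.d., so no martingale complexity enters. The algorithm needs neither the horizon nor the values of the complexities.

\begin{algorithm}[H]
For $t\le3$, use any fixed policy in $\Pi$ (hidden case) or the policy $x\mapsto\pi_{\{x\}}(x)$ (visible case)\;
\For{$k=1,2,4,\dots$}{
Set $D\gets(\xi_1,\dots,\xi_{3k})$, and let $\bar\pi_D$ be the bagged policy with bag size $k$\;
\For{$t=3k+1,\dots,6k$}{
Receive $x_t$, play $w_t\gets\bar\pi_D(x_t)$, and record $\xi_t$\;
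}
}
\caption{Bagged re-solving}\label{alg:main}
\end{algorithm}

\begin{remark}[Number of bags]\label{rem:bags}
Suppose that $g$ is affine in $w$, as in Example~\ref{ex:resource}. Then no average has to be computed. In each period one may draw a single fresh subset $U$ and play its decision, and all the regret bounds below remain valid.

For nonlinear payoffs, one may average $K$ independent bags. Consider the seminorm $|w|:=\sup_{c\in\calC}c^\top w$, for bounded $\calC$. By John's theorem it is within a factor $\sqrt d$ of a Euclidean seminorm. The additional expected loss per period is therefore at most $\sqrt{d/K}$ times the diameter of $\calS$ in this seminorm. The dimension thus affects the computation, but not the amount of data.
\end{remark}

\section{Regret bounds and analysis}\label{sec:regret}

We begin with matching bounds for the general model, and then specialize them.

\begin{theorem}\label{thm:online}
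For every $T\ge1$ and $\delta\in(0,1)$, Algorithm~\ref{alg:main} has the following guarantees:
\begin{enumerate}
\item[(a)] $\bbE[\Reg_T]\le\mathcal O(\rho_T)$.
\item[(b)] With probability at least $1-\delta$, we have $\Reg_T\le\mathcal O\bigl(\rho_T+\beta\sqrt{T\log(2/\delta)}\bigr)$.
\item[(c)] $\bbE[\max_{t\le T}\Reg_t]\le\mathcal O(\rho_T+\beta\sqrt T)$.
\end{enumerate}
\end{theorem}

Call an algorithm \emph{proper} if in each period it selects an admissible policy before seeing the context, and then follows it. Algorithm~\ref{alg:main} is proper. In the visible case this is no restriction.

\begin{theorem}\label{thm:lower}
Fix $\calS,\Theta,\calC,\calG,\Pi$ and $T$. The suprema below range over payoffs and distributions that satisfy Assumption~\ref{ass:main} for some $\beta$.
\begin{enumerate}
\item[(a)] In both cases, every algorithm has $\sup\bbE[\Reg_T]\ge R_T(\Theta)/e$.
\item[(b)] In the hidden case, every proper algorithm has $\sup\bbE[\Reg_T]\ge R_T(\Pi)/8$.
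\end{enumerate}
Hence the minimax expected regret of proper algorithms lies between $\rho_T/11$ and $\mathcal O(\rho_T)$.
\end{theorem}

We now return to Example~\ref{ex:resource}. Define
\[
R_n(\calZ):=\sup_{z_i\in\calZ}\bbE\Bigl\|\sum_{i=1}^n\varepsilon_iz_i\Bigr\|.
\]
Let $R_n^{\mathrm{SPO}}$ be the value of $R_n(\Pi)$ for $\calC=\{c:|c^\top w|\le1\text{ on }\calS\}$. This is the worst-case Rademacher complexity of the ordinary Smart Predict-then-Optimize loss, with no dual variables in it. In the visible case it is zero by convention. Set
\[
\Delta_T:=\frac{\Lambda R_T(\calZ)+(D_r+\Lambda D_v)\bigl(R_T^{\mathrm{SPO}}+\sqrt T\bigr)}{T}.
\]

Write $\mathrm{rew}(\pi)=\bbE[r^\top\pi(x)]$ and $\mathrm{con}(\pi)=\bbE[V^\top\pi(x)]$. Call $\Pi$ \emph{well specified} if, for each $p$ with $\|p\|_*\le\Lambda$, it contains a policy that maximizes $\bbE[r-Vp\mid x]^\top w$ almost surely. This holds for the plug-in policies of any hypothesis class that contains the conditional mean of $(r,V)$. Let $\Pi^*$ be the set of all policies if $\Pi$ is well specified, and the set of admissible policies otherwise. Assuming feasibility, define
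\[
\OPT_\calV:=\sup\{\mathrm{rew}(\pi)+u(\mathrm{con}(\pi)):\ \pi\in\Pi^*,\ \mathrm{con}(\pi)\in\calV\}.
\]
In the well-specified and visible cases, this is the benchmark of \citet{LG}.

\paragraph{Hard constraints.}
Suppose that $\calV$ contains the ball of radius $B_\calV>0$ about the origin. As in \citet{LG}, the process ends after the first period $\tau$ in which $\frac1T\sum_{t\le\tau}V_t^\top w_t\notin\calV$. We set $\tau=T$ if there is no such period.

\begin{corollary}\label{cor:hard}
If $\zeta\ge\OPT_\calV/B_\calV$, then Algorithm~\ref{alg:main} satisfies
\[
\OPT_\calV-\bbE\Bigl[\frac1T\sum_{t\le\tau}r_t^\top w_t+u\Bigl(\frac1T\sum_{t\le\tau}V_t^\top w_t\Bigr)\Bigr]\le\mathcal O(\Delta_T).
\]
\end{corollary}

\paragraph{Soft constraints.}
Here the process runs for all $T$ periods, and we bound the final distance to $\calV$.

\begin{corollary}\label{cor:soft}
Algorithm~\ref{alg:main} satisfies $\OPT_\calV-\bbE[\ravg+u(\vavg)]\le\mathcal O(\Delta_T)$. Suppose also that, for some $\zeta_0\in[0,\zeta/2]$,
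\begin{equation}\label{eq:regular}
\mathrm{rew}(\pi)+u(\mathrm{con}(\pi))\le\OPT_\calV+\zeta_0\,d_\calV(\mathrm{con}(\pi))\quad\text{for all }\pi\in\Pi^*.
\end{equation}
Then $\bbE[d_\calV(\vavg)]\le\mathcal O(\Delta_T/\zeta)$.
\end{corollary}

Condition \eqref{eq:regular} is the regularity assumption that \citet{LG} use for soft constraints.

\begin{example}\label{ex:vc}
Suppose that each decision spreads one unit of load over $m$ locations, so that $\calZ$ is the $\ell_1$ ball. Requirements are placed on a family $\mathcal A$ of regions, and $\|v\|=\max_{A\in\mathcal A}|\sum_{j\in A}v_j|$. If $\mathcal A$ has VC dimension $\nu\ge1$, the classical VC bound gives $R_T(\calZ)=\mathcal O(\sqrt{\nu T})$, whatever the numbers of locations and regions.

For linear predictors of $(r,V)$, every plug-in policy is induced by a linear predictor of the $d$-dimensional cost $r-Vp$. When $\calS$ is a polytope, the bounds of \citet{EEGT} on $R_T^{\mathrm{SPO}}$ therefore apply, and $\Delta_T$ does not depend on $m$.
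\end{example}

\paragraph{Stochastic convex optimization.}
With no contexts, we identify $\Pi$ with $\calS$. Theorem~\ref{thm:batch} and the proof of Theorem~\ref{thm:lower} then determine the statistical rates of two basic problems.

\begin{corollary}\label{cor:sco}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Consider minimizing $F(w)=\bbE f(w;\xi)$ over $\calS$ from $n$ samples, where $f(\cdot;\xi)$ is any continuous convex function with subgradients in $\calC$. Then
\[
\frac{R_n(\calS)}{8n}\ \le\ \inf_{\hat w}\ \sup_{f,\,\bbP}\ \bbE\Bigl[F(\hat w)-\min_{\calS}F\Bigr]\ \le\ \frac{10\,R_n(\calS)}{n}.
\]
The upper bound is attained by bagging any empirical minimizer with $k=\lfloor n/3\rfloor$. With probability at least $1-\delta$, the same estimator has excess risk at most $10R_n(\calS)/n+\mathcal O\bigl(R_1(\calS)\sqrt{\log(1/\delta)/n}\bigr)$.
\item[(b)] For saddle-point problems that satisfy Assumption~\ref{ass:main}, the minimax expected duality gap $\bbE[\max_wG(w,\hat\theta)-\min_\theta G(\hat w,\theta)]$ lies between $\rho_n/(16n)$ and $50\rho_n/n$.
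\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:batch} moves a fresh test request into the bag, where the empirical solution is known to do well. Two players could notice this move, and each is handled by a different average.

The dual player responds to the whole data set. By convexity, her response can be replaced by its conditional mean given the data available to the policy. Revealing one further request barely changes that mean, because the request is one of many exchangeable unrevealed ones (Lemma~\ref{lem:dual}). The policy, in turn, barely changes when one request is forced into all of its bags (Lemma~\ref{lem:primal}). In both steps we linearize at an averaged point. The gradients are then fixed with respect to the remaining randomness, and only a linear Rademacher sum is left.

\section{Comparison with mirror descent}\label{sec:compare}

For $\ell_p$ balls, suitably tuned mirror descent already achieves the Rademacher rate. We show here that no choice of regularizer does so in general.

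Consider Example~\ref{ex:resource} with exact predictions. A \emph{price-based algorithm} posts in each period a vector $p_t$ with $\|p_t\|_*\le\Lambda$. It is shown the maximizers of $(r_t-V_tp_t)^\top w$ over $\calS$, together with their rewards and consumptions, and it plays one of them. Its choices are deterministic functions of what it has been shown. The algorithm of \citet{LG} with the ground-truth predictor has this form, for all regularizers and step sizes, provided that its tie-breaking depends only on the set of maximizers.

\begin{definition}
A \emph{$\gamma$-ladder of length $N$} consists of $z_1,\dots,z_N\in\calZ$ and $f_1,\dots,f_{N-1}\in\bbR^m$, with $\|z_i\|\le1$ and $\|f_j\|_*\le1$, such that $f_j^\top z_i\ge\gamma$ for $i\le j$ and $f_j^\top z_i\le-\gamma$ for $i>j$.
\end{definition}

\begin{theorem}\label{thm:price}
Let $u=0$, $\calV=\{0\}$ and $\gamma>0$.
\begin{enumerate}
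\item[(a)] Suppose that there is a $\gamma$-ladder of length $N\ge2\lceil8\Lambda T/\gamma\rceil^T$. For every price-based algorithm, there is an instance with identical requests on which $d_\calV(\vavg)\ge\gamma$ and $\ravg\le\gamma/2$. The instance has $\OPT_\calV=0$ and satisfies \eqref{eq:regular} with $\zeta_0=1/2$.
\item[(b)] For every $N$, each of the following geometries has a $\frac16$-ladder of length $N$ and satisfies $R_T(\calZ)=\mathcal O(\sqrt T)$ for all $T$:
\begin{enumerate}
\item[(i)] the norm $\|v\|=\max_j|v_0+\dots+v_j|$ on $\bbR^{N+1}$, with $\calZ$ the $\ell_1$ unit ball;
\item[(ii)] a suitable finite-dimensional normed space, with $\calZ$ its own unit ball.
\end{enumerate}
\end{enumerate}
\end{theorem}

Geometry (i) describes the task of matching a target distribution in Kolmogorov distance. With $\zeta=1$, Algorithm~\ref{alg:main} has expected average regret $\mathcal O(T^{-1/2})$ on every visible instance in these geometries. When the number of resources is large enough, the worst-case average regret of every price-based algorithm is at least $1/12$.

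\section{Conclusions and further directions}\label{sec:conclusion}

With i.i.d.\ data, concave-convex decision problems are statistically no harder than their linearizations, and bagged re-solving attains the optimal rate in every geometry.

Several questions remain. Our method solves the empirical problem over the policy class. This is a finite convex program in the visible case and in stochastic convex optimization, but it can be computationally hard for plug-in policies. We do not know whether a convex surrogate can replace it at the same rate. The policy term of our lower bound concerns proper algorithms only. Finally, we assume full feedback, and the corresponding characterization under bandit feedback is open to us.

\appendix

\section{Proofs in Sections~\ref{sec:alg} and~\ref{sec:regret}}

For an integer $b\ge1$ and a real $\ell\ge0$, let $\mathcal Q(b,\ell)$ be the set of exchangeable laws $\bbQ$ of $b$ samples with $\KL(\bbQ\,\|\,\bbP^b)\le\ell$. We prove bounds in expectation under every such law. Taking $\ell=0$ gives ordinary expectations, and taking $\ell=\log(1/\delta)$ gives tail bounds. Put
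\[
\epsilon(b,\ell):=\frac{4R_b(\Theta)}{b}+3\beta\sqrt{\frac\ell b}.
\]

\subsection{Useful lemmas}

\begin{lemma}\label{lem:growth}
Let $R_n$ be $R_n(\Theta)$ or $R_n(\Pi)$. Then $R_n$ is nonnegative and nondecreasing, $R_n/n$ is nonincreasing, and $R_{4n}\ge\frac32R_n$. Consequently, $\sum_{j\ge0:\,2^j\le T}R_{2^j}\le6R_T$.
\end{lemma}

\begin{proof}
In both cases $R_n=\sup_{y_i}\bbE\,h(\sum_{i\le n}\varepsilon_iy_i)$ for a sublinear function $h$. Jensen's inequality gives nonnegativity and monotonicity. A sum of $n+1$ terms equals $1/n$ times the total of its $n+1$ leave-one-out sums, so $R_{n+1}\le\frac{n+1}{n}R_n$.

Next, repeat each $y_i$ four times. Its coefficient is then a uniform sign times an independent magnitude with mean $3/2$. Jensen's inequality over the magnitudes gives $R_{4n}\ge\frac32R_n$. The last claim follows by summing two geometric series of ratio $2/3$, one for each parity of $j$.
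\end{proof}

The next lemma collects two standard facts about changes of measure.

\begin{lemma}\label{lem:change}
Let $Z$ be a bounded symmetric function of $b$ samples.
\begin{enumerate}
\item[(a)] If changing one sample changes $Z$ by at most $a$, then $\bbE_\bbQ Z\le\bbE_{\bbP^b}Z+a\sqrt{b\ell/2}$ for all $\bbQ\in\mathcal Q(b,\ell)$.
\item[(b)] If $\bbE_\bbQ Z\le B$ for all $\bbQ\in\mathcal Q(b,\log(1/\delta))$, then $\bbP^b(Z>B)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s>0$, the bounded differences inequality gives $\log\bbE\, e^{s(Z-\bbE Z)}\le s^2ba^2/8$ under $\bbP^b$. The Donsker--Varadhan inequality then gives $\bbE_\bbQ Z-\bbE_{\bbP^b}Z\le\ell/s+sba^2/8$. Optimizing over $s$ proves (a).

If (b) failed, the law $\bbP^b(\,\cdot\mid Z>B)$ would belong to $\mathcal Q(b,\log(1/\delta))$, and $Z$ would have mean greater than $B$ under it.
\end{proof}

In the next two lemmas, $\varphi(\theta;\xi)$ is any function that is continuous and convex in $\theta$, has a subgradient in $\calG$ at every point, and satisfies $|\varphi|\le\beta$. We write $F(\theta):=\bbE_{\xi\sim\bbP}\,\varphi(\theta;\xi)$. The first of them says that one sample has little influence on the conditional mean of a symmetric dual response.

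\begin{lemma}\label{lem:dual}
Let $\bbQ\in\mathcal Q(b,\ell)$, and let $\theta$ be a symmetric $\Theta$-valued function of $\xi_1,\dots,\xi_b$. Put $\theta^0:=\bbE_\bbQ\,\theta$ and $\theta^1(\xi_1):=\bbE_\bbQ[\theta\mid\xi_1]$. Then
\[
\bigl|\bbE_\bbQ\,\varphi(\theta^1(\xi_1);\xi_1)-F(\theta^0)\bigr|\le\epsilon(b,\ell).
\]
\end{lemma}

\begin{proof}
The point $\theta^0$ is deterministic. Apply Lemma~\ref{lem:change}(a) to $\pm\frac1b\sum_i\varphi(\theta^0;\xi_i)$ with $a=2\beta/b$. By exchangeability,
\begin{equation}\label{eq:fixed}
\bigl|\bbE_\bbQ\,\varphi(\theta^0;\xi_1)-F(\theta^0)\bigr|\le\beta\sqrt{2\ell/b}.
\end{equation}
Let $v^0(\xi),v^1(\xi)\in\calG$ be subgradients of $\varphi(\cdot;\xi)$ at $\theta^0$ and at $\theta^1(\xi)$. Convexity gives
\begin{equation}\label{eq:sandwich}
v^0(\xi)^\top(\theta^1(\xi)-\theta^0)\le\varphi(\theta^1(\xi);\xi)-\varphi(\theta^0;\xi)\le v^1(\xi)^\top(\theta^1(\xi)-\theta^0).
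\end{equation}

Let $v$ be either $v^0$ or $v^1$. It is a fixed function of a single sample. Define
\[
Y:=\frac1b\sum_{i=1}^bv(\xi_i)-\bbE_{\xi\sim\bbP}\,v(\xi).
\]
By the tower property, then symmetry, and finally $\bbE_\bbQ[\theta-\theta^0]=0$,
\begin{equation}\label{eq:cov}
\bbE_\bbQ\bigl[v(\xi_1)^\top(\theta^1(\xi_1)-\theta^0)\bigr]
=\bbE_\bbQ\bigl[v(\xi_1)^\top(\theta-\theta^0)\bigr]
=\bbE_\bbQ\bigl[Y^\top(\theta-\theta^0)\bigr].
\end{equation}
Consider the seminorm $W(y):=\max_{\theta',\theta''\in\Theta}y^\top(\theta'-\theta'')$. The absolute value of \eqref{eq:cov} is at most $\bbE_\bbQ W(Y)$. Symmetrization gives
\[
\bbE_{\bbP^b}W(Y)\le\frac2b\,\bbE\, W\Bigl(\sum_{i=1}^b\varepsilon_iv(\xi_i)\Bigr)\le\frac{4R_b(\Theta)}b .
\]
Since $W\le\beta$ on $\calG$, changing one sample changes $W(Y)$ by at most $2\beta/b$. Lemma~\ref{lem:change}(a) yields
\[
\bbE_\bbQ W(Y)\le\frac{4R_b(\Theta)}b+\beta\sqrt{2\ell/b}.
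\]
Combine this with \eqref{eq:fixed} and \eqref{eq:sandwich}, and use $2\sqrt2\le3$.
\end{proof}

It follows that the empirical optimal \emph{value} cannot overfit by much.

\begin{lemma}\label{lem:value}
For every $\bbQ\in\mathcal Q(b,\ell)$,
\[
\bbE_\bbQ\min_{\theta\in\Theta}\frac1b\sum_{i=1}^b\varphi(\theta;\xi_i)\ge\min_{\Theta}F-\epsilon(b,\ell).
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the empirical minimizer of least Euclidean norm, which is a symmetric function of the samples. The left side equals $\bbE_\bbQ\,\varphi(\theta;\xi_1)$. By Jensen's inequality given $\xi_1$, this is at least $\bbE_\bbQ\,\varphi(\theta^1(\xi_1);\xi_1)$. By Lemma~\ref{lem:dual}, the latter is at least $F(\theta^0)-\epsilon(b,\ell)$.
\end{proof}

The last lemma is deterministic. Given $\xi_1,\dots,\xi_{2k}$, identify bags with $k$-subsets of $[2k]$. Let $\pi^{+i}$ be the average of $\pi_U$ over the bags that contain $i$, and let $\pi^{-i}$ be the average over the other bags.

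\begin{lemma}\label{lem:primal}
In the hidden case, for all $\xi_1,\dots,\xi_{2k}$ and all $\theta\in\Theta$,
\[
\frac1{2k}\sum_{i=1}^{2k}\Bigl[g(\pi^{+i}(x_i),\theta;\xi_i)-g(\pi^{-i}(x_i),\theta;\xi_i)\Bigr]\le\frac{2R_k(\Pi)}k.
\]
\end{lemma}

\begin{proof}
Let $c_i\in\calC$ be a supergradient of $g(\cdot,\theta;\xi_i)$ at $\pi^{-i}(x_i)$. Draw a uniformly random bag $U$, and set $\sigma_i=1$ for $i\in U$ and $\sigma_i=-1$ otherwise. Each index lies in $U$ with probability $1/2$, so $\pi^{+i}-\pi^{-i}=2\,\bbE_U[\sigma_i\pi_U]$. The vectors $c_i$ do not depend on $U$. Hence the left side is at most
\[
\frac1k\,\bbE_U\sum_{i=1}^{2k}\sigma_ic_i^\top\pi_U(x_i)
\le\frac1k\,\bbE_U\sup_{\pi\in\Pi}\sum_{i=1}^{2k}\sigma_ic_i^\top\pi(x_i).
\]
We can generate $\sigma$ by splitting $[2k]$ at random into $k$ ordered pairs and giving the $j$th pair the signs $(\varepsilon_j,-\varepsilon_j)$. Given the pairs, the sum splits into two Rademacher sums of length $k$. The expected supremum is therefore at most $2R_k(\Pi)$.
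\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}

Fix $\bbQ\in\mathcal Q(n,\ell)$, and take all expectations over $D$ under $\bbQ$. The functions $G$ and $\val$ are still defined by $\bbP$. For $J\subseteq[n]$, let $\bar\pi_J$ be the bagged policy of the data $(\xi_j)_{j\in J}$, with the same bag size $k$. Let $\theta=\theta(D)$ be the minimizer of $G(\bar\pi_D,\cdot)$ of least Euclidean norm. It is symmetric in $D$.

\emph{Step 1: hide part of the data from both players.}
In both the hidden and the visible case, $\bar\pi_D$ is the average of $\bar\pi_J$ over all $J$ of size $2k-1$. Put $I=[2k-1]$. Concavity in the policy and exchangeability give the first inequality below, and convexity in $\theta$ gives the second:
\begin{equation}\label{eq:step1}
\bbE\,\val(\bar\pi_D)=\bbE\,G(\bar\pi_D,\theta)\ge\bbE\,G(\bar\pi_I,\theta)\ge\bbE\,G\bigl(\bar\pi_I,\bbE[\theta\mid\xi_I]\bigr).
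\end{equation}

\emph{Step 2: reveal the test request to the dual player.}
Condition on $\xi_I$. The remaining $b=n-2k+1\ge k$ samples are exchangeable, and $\theta$ is symmetric in them. By the chain rule, the relative entropy of their conditional law with respect to $\bbP^b$ has mean at most $\ell$.

Apply Lemma~\ref{lem:dual} conditionally, with $\varphi(\cdot;\xi)=g(\bar\pi_I(x),\cdot;\xi)$, and then average over $\xi_I$. The function $\epsilon$ is concave in its second argument and, by Lemma~\ref{lem:growth}, nonincreasing in its first. With $\theta':=\bbE[\theta\mid\xi_1,\dots,\xi_{2k}]$, we obtain
\begin{align}
\bbE\,G\bigl(\bar\pi_I,\bbE[\theta\mid\xi_I]\bigr)
&\ge\bbE\,g(\bar\pi_I(x_{2k}),\theta';\xi_{2k})-\epsilon(k,\ell)\notag\\
&=\bbE\,\frac1{2k}\sum_{i=1}^{2k}g\bigl(\bar\pi_{[2k]\setminus\{i\}}(x_i),\theta';\xi_i\bigr)-\epsilon(k,\ell).\label{eq:step2}
\end{align}
The equality holds because $\theta'$ is symmetric in the first $2k$ samples.

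\emph{Step 3: put the test request into the bag.}
In the visible case, $\bar\pi_{[2k]\setminus\{i\}}(x_i)=\pi^{+i}(x_i)$ by definition. In the hidden case it equals $\pi^{-i}(x_i)$, and Lemma~\ref{lem:primal} applies pointwise with the dual variable $\theta'$. In either case, the average in \eqref{eq:step2} is at least
\begin{equation}\label{eq:step3}
\frac1{2k}\sum_{i=1}^{2k}g(\pi^{+i}(x_i),\theta';\xi_i)-\frac{2R_k(\Pi)}k.
\end{equation}
Choosing a uniform index $i\in[2k]$ and then a uniform bag $U\ni i$ is the same as choosing a uniform bag $U\subset[2k]$ and then a uniform $i\in U$. Concavity therefore gives
\begin{equation}\label{eq:step3b}
\frac1{2k}\sum_{i=1}^{2k}g(\pi^{+i}(x_i),\theta';\xi_i)
\ge\bbE_U\,\frac1k\sum_{i\in U}g(\pi_U(x_i),\theta';\xi_i)\ge\bbE_U\,\val_U(\pi_U).
\end{equation}

\emph{Step 4: compare with a fixed policy.}
Let $\pi$ be admissible, so that $\val_U(\pi_U)\ge\val_U(\pi)$. The law of any fixed $k$ of the samples belongs to $\mathcal Q(k,\ell)$. Lemma~\ref{lem:value} gives $\bbE\,\val_U(\pi)\ge\val(\pi)-\epsilon(k,\ell)$. Combining this with \eqref{eq:step1}--\eqref{eq:step3b} and taking the supremum over $\pi$, we get
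\[
\bbE_\bbQ\bigl[\OPT-\val(\bar\pi_D)\bigr]\le\frac{2R_k(\Pi)}k+2\,\epsilon(k,\ell).
\]
The case $\ell=0$ is the first claim. Lemma~\ref{lem:change}(b) gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:online}}

Treat periods $1,2,3$ as an additional epoch with $k=1$. For an epoch with policy $\pi$, let $\Gamma:=\OPT-\val(\pi)\ge0$. Theorem~\ref{thm:batch} bounds $\Gamma$ in the regular epochs, and the same bound holds in the initial one. Indeed, in the visible case the initial policy is the bagged policy with $k=1$. In the hidden case, the supergradient inequality gives $\Gamma\le2R_1(\Pi)$ for every admissible policy.

Number the requests of an epoch $1,2,\dots$, and define
\[
X_b:=b\cdot\val(\pi)-\min_{\theta\in\Theta}\sum_{i=1}^bg(\pi(x_i),\theta;\xi_i).
\]
The minimum of a sum is at least the sum of the minima. Hence
\begin{equation}\label{eq:epochs}
\Reg_t\le\sum_{\text{epochs}}\bigl(3k\,\Gamma+X_b\bigr),
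\end{equation}
where the sum is over the epochs begun by time $t$, and $b\le3k$ is the number of periods of the epoch that have elapsed.

Given the earlier data, the requests of an epoch are i.i.d.\ and its policy is fixed. Lemmas~\ref{lem:value} and~\ref{lem:change}(b) give
\begin{equation}\label{eq:X}
\bbE X_b\le4R_b(\Theta),\qquad
\Pr\Bigl(X_b>4R_b(\Theta)+3\beta\sqrt{b\log(1/\delta)}\Bigr)\le\delta .
\end{equation}
For the single-bag version in Remark~\ref{rem:bags}, regard each request and its random bag together as one sample. These samples are conditionally i.i.d., and their mean payoff is $G(\pi,\cdot)$ because $g$ is affine in $w$. So \eqref{eq:X} and the rest of the proof apply unchanged.

(a) Since $R_b(\Theta)\le3R_k(\Theta)$, each epoch contributes at most $36\rho_k$ to the expectation of \eqref{eq:epochs}. By Lemma~\ref{lem:growth}, the total is $\mathcal O(\rho_T)$.

(b) Index the regular epochs by $j$, where $k=2^j$, and give the initial epoch the index $-1$. Let $J$ be the index of the epoch that contains $T$. In epoch $j$, apply Theorem~\ref{thm:batch} and \eqref{eq:X}, each with failure probability $\delta2^{j-J-2}$. The failure probabilities sum to at most $\delta$. The deviation terms sum to
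\[
\mathcal O\Bigl(\beta\sum_{j=-1}^J\sqrt{2^j\bigl(\log(1/\delta)+J-j+2\bigr)}\Bigr)=\mathcal O\bigl(\beta\sqrt{T\log(2/\delta)}\bigr).
\]

(c) Condition on the data that precede an epoch. The quantity $X_b/b$ is a convex function of the empirical distribution, so $X_b^+/b$ is a reverse submartingale. Bounded differences give $\mathrm{Var}(X_s)\le\beta^2s$, and hence $\|X_s^+\|_{L^2}\le4R_s(\Theta)+\beta\sqrt s$. Doob's inequality yields
\[
\bbE\max_{s\le b<2s}X_b^+\le4\bigl(4R_s(\Theta)+\beta\sqrt s\bigr).
\]
Summing over powers of two $s\le3k$ gives $\bbE\max_{b\le3k}X_b^+=\mathcal O(\rho_k+\beta\sqrt k)$. Insert this in \eqref{eq:epochs} and apply Lemma~\ref{lem:growth} again. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use linear payoffs. Part (b) follows the usual random-sign argument; see, for example, \citet{Sridharan}.

(a) Fix $v_1,\dots,v_T\in\calG$. A request is $\xi=\pm v_i$, with a uniform index and a uniform sign, and $g=\xi^\top\theta$. Then $\OPT=0$ and, whatever the decisions,
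\[
\Reg_T=\max_{\theta\in\Theta}\Bigl(-\sum_is_iv_i\Bigr)^\top\theta,
\]
where $s_i$ is the signed count of index $i$. The vector $(-s_i)_i$ has the law of $(\varepsilon_i|s_i|)_i$. The common mean of the $|s_i|$ is at least the probability that a given index is drawn exactly once, which is at least $1/e$. Apply Jensen's inequality over the magnitudes, and take the supremum over the $v_i$.

(b) Put $N=4T$, and fix contexts $x_1,\dots,x_N$ and vectors $c_1,\dots,c_N\in\calC$. Draw uniform signs $\sigma_1,\dots,\sigma_N$ once, before the process starts. A request is $(x_i,\sigma_ic_i)$ for a uniform index $i$, and the payoff of a request $(x,c)$ is $c^\top w$. Thus
\[
\val(\pi)=\frac1N\sum_{i=1}^N\sigma_ic_i^\top\pi(x_i).
\]
By the choice of the $x_i$ and $c_i$, we can make $\bbE_\sigma\OPT$ arbitrarily close to $R_N(\Pi)/N$.

Let $\pi_t$ be the policy selected in period $t$, and condition on the indices drawn earlier. The signs of the unseen indices are independent of $\pi_t$, so those indices contribute zero to $\bbE\,\val(\pi_t)$. Fewer than $T$ indices have been seen, and $\pi_t\in\conv(\Pi)$, so the seen indices contribute at most $R_T(\Pi)/N$. By Lemma~\ref{lem:growth}, the supremum of the expected regret is at least
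\[
T\cdot\frac{R_{4T}(\Pi)-R_T(\Pi)}{4T}\ge\frac{R_T(\Pi)}8 .
\]
The final claim of the theorem follows from $e+8\le11$ and Theorem~\ref{thm:online}(a). \qed

\subsection{Proofs of the corollaries}

In Example~\ref{ex:resource}, take $\calG=\calZ\times[-1,1]$. Since $0\le s\le2\Lambda D_v$ on $\Theta$,
\[
R_T(\Theta)\le\Lambda R_T(\calZ)+\Lambda D_v\sqrt T .
\]
The gradients $c=r-Vp$ satisfy $|c^\top w|\le D_r+\Lambda D_v$ on $\calS$. Taking $\calC$ to be the set of all such vectors gives $R_T(\Pi)\le(D_r+\Lambda D_v)R_T^{\mathrm{SPO}}$. Hence $\rho_T+\beta\sqrt T=\mathcal O(T\Delta_T)$.

If $\Pi$ is well specified, the minimax theorem gives $\OPT=\min_\theta\sup_{\pi\in\Pi}G(\pi,\theta)$. The inner supremum equals the supremum over all policies, so $\OPT\ge\val(\pi)$ for every policy $\pi$. In all cases, therefore,
\begin{equation}\label{eq:bench}
\OPT+\Phi(0)\ge\OPT_\calV .
\end{equation}

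\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Here $\Phi(0)=0$. Put $\bar v=\frac1\tau\sum_{t\le\tau}V_t^\top w_t$. We claim that $\tau\,d_\calV(\bar v)\ge(T-\tau)B_\calV$. This is clear if $\tau=T$. Otherwise, let $y$ be a point of $\calV$ nearest to $\bar v$, and write
\[
\frac\tau T\,\bar v=\frac\tau T\,y+\Bigl(1-\frac\tau T\Bigr)\frac{\tau(\bar v-y)}{T-\tau}.
\]
The left side is outside the convex set $\calV$. So $\tau(\bar v-y)/(T-\tau)$ is outside $\calV$ and has norm greater than $B_\calV$, which proves the claim.

Concavity and $u(0)=0$ give $T\,u(\tau\bar v/T)\ge\tau\,u(\bar v)$. By the definition of $\Reg_\tau$ and \eqref{eq:bench},
\[
\sum_{t\le\tau}r_t^\top w_t+T\,u(\tau\bar v/T)\ge\tau\,\OPT_\calV+\zeta(T-\tau)B_\calV-\Reg_\tau\ge T\,\OPT_\calV-\Reg_\tau .
\]
Finally, bound $\bbE\,\Reg_\tau$ by applying Theorem~\ref{thm:online}(c) to the process without stopping.
\end{proof}

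\begin{proof}[Proof of Corollary~\ref{cor:soft}]
Theorem~\ref{thm:online}(a) and \eqref{eq:bench} give
\[
\OPT_\calV-\bbE[\ravg+u(\vavg)]+\zeta\,\bbE[d_\calV(\vavg)]\le\mathcal O(\Delta_T),
\]
which implies the first claim. The pair $(\bbE\ravg,\bbE\vavg)$ is the mean of a random point of the convex set $\{(\mathrm{rew}(\pi),\mathrm{con}(\pi)):\pi\in\Pi^*\}\subseteq\bbR^{1+m}$, so it lies in that set. Jensen's inequality and \eqref{eq:regular} yield
\[
\bbE[\ravg+u(\vavg)]\le\OPT_\calV+\zeta_0\,\bbE[d_\calV(\vavg)].
\]
Hence $(\zeta-\zeta_0)\,\bbE[d_\calV(\vavg)]\le\mathcal O(\Delta_T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sco}]
Take $k=\lfloor n/3\rfloor\ge n/5$.

For (a), fix $w_0\in\calS$, let $\Theta$ be a point, and put $g=f(w_0;\xi)-f(w;\xi)$. Then $|g|\le2R_1(\calS)$ and $R_k(\Theta)=0$, so Theorem~\ref{thm:batch} gives both upper bounds. For the lower bound, use the proof of Theorem~\ref{thm:lower}(b) with $N=4n$. It shows that every $\calS$-valued estimator based on $n$ samples has worst-case expected excess risk at least $R_n(\calS)/(8n)$.

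For (b), the duality gap equals
\[
\bigl[\OPT-\val(\hat w)\bigr]+\Bigl[\max_wG(w,\hat\theta)-\OPT\Bigr].
\]
By the minimax theorem, the two brackets are the suboptimalities of the two players. Apply Theorem~\ref{thm:batch} to each player, using $-g$ for the second. The total is at most $10\rho_k/k\le50\rho_n/n$. For the lower bound, apply part (a) to the player with the larger complexity, with a payoff that does not depend on the other player.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}

(a) We build a resisting oracle in the manner of \citet{NY}. Let $\calS$ be the simplex on $2T+1$ options. One is a null option, with zero reward and zero consumption. The others come in pairs, one pair for each level $t\in[T]$. Put
\[
\eta:=\frac\gamma{4T},\qquad a_t:=2\eta(T+1-t)\le\frac\gamma2,\qquad I_0:=[N].
\]

Suppose that levels $1,\dots,t-1$ and the first $t-1$ responses have been defined. They determine the price $p_t$. The numbers $p_t^\top z_i$ lie in $[-\Lambda,\Lambda]$. By the pigeonhole principle, there is a set $I_t\subseteq I_{t-1}$ with $|I_t|\ge|I_{t-1}|/\lceil8\Lambda T/\gamma\rceil$ on which they vary by at most $\eta$. Let $l_t=\min I_t$ and $h_t=\max I_t$. The two options of level $t$ have reward and consumption
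\[
(a_t,\,z_{l_t})\qquad\text{and}\qquad(a_t,\,-z_{h_t}).
\]
We show the algorithm the maximizers at price $p_t$ among mixtures of the options of levels at most $t$.

We check that these responses are correct for the completed instance. For $s>t$, we have $l_s,h_s\in I_t$ and $a_s\le a_t-2\eta$. So at price $p_t$, each option of level $s$ is worse by at least $\eta$ than the corresponding option of level $t$. The values of the two options of level $t$ sum to at least $2a_t-\eta>0$, so the null option is also strictly suboptimal. The responses are therefore correct, and the algorithm never puts weight on the null option.

The bound on $N$ ensures that $|I_T|\ge2$. With $j=l_T$, we thus have $l_t\le j<h_t$ for all $t$. The consumption $z$ of every non-null option then satisfies $f_j^\top z\ge\gamma$. A mixture with weight $\alpha$ on non-null options therefore has consumption of norm at least $\alpha\gamma$ and reward at most $\alpha\gamma/2$. This gives $\OPT_\calV=0$, as well as \eqref{eq:regular} with $\zeta_0=1/2$. The algorithm's average decision has $\alpha=1$, which proves the remaining claims.

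(b) For (i), let $e_0,\dots,e_N$ be the coordinate vectors. Then $z_i=(2e_i-e_0)/3$ and $f_j=e_0+\dots+e_j$ form a $\frac13$-ladder. By convexity, the supremum that defines $R_T(\calZ)$ is attained at signed coordinate vectors. After sorting these by coordinate, the norm of the random sum is at most the maximal displacement of a $T$-step simple random walk. Doob's inequality gives $R_T(\calZ)\le2\sqrt T$.

For (ii), we use two theorems of James.
\begin{itemize}
\item There is a nonreflexive Banach space $E$ of type $2$. That is, for some constant $C$, every finite family in $E$ satisfies $\bbE\|\sum_i\varepsilon_iy_i\|\le C(\sum_i\|y_i\|^2)^{1/2}$ \citep{James78}.
\item In every nonreflexive Banach space there are sequences of vectors $y_i$ and functionals $y_j^*$, all of norm at most one, with $y_j^*(y_i)=\frac12$ for $j\le i$ and $y_j^*(y_i)=0$ for $j>i$ \citep{James64}.
\end{itemize}
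Take the span of $y_1,\dots,y_N$ in $E$, and let $\calZ$ be its unit ball. Then $R_T(\calZ)\le C\sqrt T$, where $C$ does not depend on $N$. Put $z_i=(y_N-2y_i)/3$, and let $f_j$ be the restriction of $y_{j+1}^*$ to the span. Then $f_j(z_i)=\frac16$ for $i\le j$ and $f_j(z_i)=-\frac16$ for $i>j$, as required. \qed

\end{document}
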